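\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{\bfseries Almost Sure Stability of Stochastic Gradient Methods without the Bounded Noise Assumption: Sharp Step Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which step sizes $\alpha_n=cn^{-p}$ the stochastic gradient descent (SGD), stochastic heavy-ball (SHB), and stochastic Nesterov's accelerated gradient (SNAG) methods stay almost surely bounded on an $L$-smooth, asymptotically non-flat objective $f$, when the noise is only locally bounded. If the noise variance is at most $A(f-f^*)^\nu$ plus a constant, with $0\le\nu\le1$, then boundedness holds for all such problems exactly when $p>\nu/(1+\nu)$. The failure occurs in empirical risk minimization: for every $p\le1/2$, the methods can diverge on a finite sum of nonnegative functions on $\Real^3$ with Lipschitz gradients, even though the sum is coercive and has a single critical point. In the borderline case $\nu=1$, $p=1/2$, with momentum parameter $\beta$, boundedness is guaranteed exactly when $LAc^2\le2(1-\beta)^2$.
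\end{abstract}

\section{Introduction}

A guarantee that a stochastic gradient method avoids saddles is useful when it comes with a guarantee that the iterates approach the critical set. \citet{mert} proved both for SGD with step sizes of order $n^{-p}$, for every $p\in(0,1]$, when the gradient and the noise are bounded. \citet{liu23} replaced these bounds by the ABC condition and local boundedness, which hold in empirical risk minimization with smooth losses, and they included SHB and SNAG. Their argument, however, needs $p>1/2$. We ask whether the lost range, which contains the common choice $c/\sqrt n$, can be recovered.

One might expect so. Under their assumptions the objective is coercive, its gradient is bounded away from zero outside a ball, and the noise is unbiased. We show that the range cannot be recovered. Sampling noise that grows with the loss can drive the iterates uphill forever, however small the steps become. We find the exact exponent at which this begins, and for the ABC condition we find the exact constant at that exponent.

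\subsection{Related work}

For square-summable step sizes, almost sure convergence without bounded gradients was established by \citet{bertsekas}, \citet{lei}, and \citet{patel}, and for momentum methods under the ABC condition by \citet{liu22}. The condition is due to \citet{khaled}. In our normalization, their estimate for SGD lets the expected loss grow by a factor $1+LA\alpha_n^2/2$ per step.

For slower schedules, the work closest to ours is that of \citet{jin}. They removed the bounded gradient assumption from the convergence theorem of \citet{mert} for SGD, assuming $\E\norm{g}^2\le G(1+\norm{\nabla f}^2)$ and local moment bounds. This is the case $\nu=0$ below, and it can fail for a sum of two functions \citep{khaled}. \citet{nguyen} relate admissible step sizes to moments of the noise under drift conditions such as strong convexity. Multiplicative noise is known to cause divergence at a constant step size; see, e.g., \citet[Proposition 9.5]{wu}. That example relies on overshooting and disappears for small steps.

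Our counterexamples borrow the idea of a Brownian ratchet from physics \citep{reimann}. In particular, transport by switching between two shifted sawtooth potentials appears in \citet{chauwin}. Here the ratchet must be powered by sampling noise, keep working as the steps vanish, and lie in an objective whose only critical point is its minimizer. We know of no earlier example of divergence with vanishing steps under the assumptions of \citet{liu23}.

\section{Problem formulation and assumptions}

\subsection{Optimization problem setup}

We minimize $f:\Real^d\to\Real$ under the following assumptions.

\begin{assumption}[$L$-smoothness]\label{as:L}
The function $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.
\end{assumption}

\begin{assumption}[Asymptotic non-flatness]\label{as:flat}
$\liminf_{\norm x\to\infty}\norm{\nabla f(x)}>0$.
\end{assumption}

We use two standard consequences of Assumption \ref{as:L}:
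\begin{equation}\label{eq:L}
|f(x+h)-f(x)-\inner{\nabla f(x),h}|\le\tfrac L2\norm h^2,\qquad \norm{\nabla f(x)}^2\le2L(f(x)-f^*).
\end{equation}

\subsection{Stochastic gradient oracle}

The oracle returns $\nabla f(x;\xi)$, which has mean $\nabla f(x)$. A \emph{problem} is an objective together with an oracle. The oracle has no access to the iteration counter.

\begin{assumption}[ABC condition with exponent $\nu$]\label{as:abc}
For some $\nu\in[0,1]$ and $A,B,C\ge0$,
\[
\E\norm{\nabla f(x;\xi)}^2\le A(f(x)-f^*)^\nu+B\norm{\nabla f(x)}^2+C\quad\text{for all }x.
\]
\end{assumption}

\begin{assumption}[Local boundedness]\label{as:loc}
On each compact set, $\norm{\nabla f(x;\xi)}$ is almost surely bounded by a constant.
\end{assumption}

\begin{assumption}[Uniform excitation]\label{as:exc}
$\E\inner{\nabla f(x;\xi)-\nabla f(x),v}^+$ is bounded away from zero over all $x$ and all unit vectors $v$.
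\end{assumption}

For $\nu=1$ and smooth $f$, these are the assumptions of \citet{liu23}. Bounded noise gives $\nu=0$. Our positive results do not use Assumption \ref{as:exc}, but our counterexamples satisfy it.

\subsection{Stochastic gradient descent with momentum}

Let $g_n=\nabla f(x_n;\xi_n)$ with independent copies $\xi_n$ of $\xi$. Fix $\beta\in[0,1)$ and
\[
\alpha_n=cn^{-p},\qquad c>0,\quad 0<p\le1.
\]
SHB is the iteration $x_{n+1}=x_n-\alpha_ng_n+\beta(x_n-x_{n-1})$. SNAG is the iteration $\bar x_{n+1}=x_n-\alpha_ng_n$, $x_{n+1}=\bar x_{n+1}+\beta(\bar x_{n+1}-\bar x_n)$. Both are SGD when $\beta=0$. Initial conditions are deterministic. Put
\[
\bar c=\frac c{1-\beta},\qquad\gamma_n=\bar c\,n^{-p},\qquad t_n=\sum_{i<n}\gamma_i .
\]
We change variables as in \citet{liu22}. For SHB, let $e_n=\frac\beta{1-\beta}(x_n-x_{n-1})$ and $\theta=\beta$. For SNAG, let $e_n=\frac{\beta^2}{1-\beta}(\bar x_n-\bar x_{n-1})$ and $\theta=\beta^2$. With $z_n=x_n+e_n$, both methods become
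\begin{equation}\label{eq:ze}
z_{n+1}=z_n-\gamma_ng_n,\qquad e_{n+1}=\beta e_n-\theta\gamma_ng_n .
\end{equation}
A run \emph{starts from rest} if $e_1=0$. We write $\E_n$ for expectation given $\xi_1,\dots,\xi_{n-1}$, and
\[
G_n=\nabla f(x_n),\qquad S_n=\E_n\norm{g_n}^2,\qquad D_n=\norm{G_n}^2+\norm{e_n}^2 .
\]
By induction, all iterates have finite second moments. The letter $K$ denotes a constant that may change from line to line.

\section{Stochastic gradient methods have sharp stability thresholds}

\subsection{Statement of the main results}

\begin{definition}
A method is \emph{stable} on a problem if $\sup_n\norm{x_n}<\infty$ almost surely from every initial condition. It is \emph{divergent} if $\mathbb P(f(x_n)\to\infty)$ can be made arbitrarily close to one by starting from rest at a suitable point.
\end{definition}

All results hold for both SHB and SNAG and for every $\beta\in[0,1)$.

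\begin{theorem}\label{thm:exp}
Fix $\nu$, $p$, and $c$.
\begin{enumerate}
\item If $p>\nu/(1+\nu)$, the method is stable on every problem satisfying Assumptions \ref{as:L}--\ref{as:loc}.
\item If $p\le\nu/(1+\nu)$, it is divergent on a problem in $\Real^3$ that satisfies Assumptions \ref{as:L}--\ref{as:exc} and has exactly one critical point. The objective is the average of twelve nonnegative $C^\infty$ functions with Lipschitz gradients, and the oracle samples one of them uniformly.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:const}
Let $\nu=1$ and $\alpha_n=c/\sqrt n$, and fix $L,A>0$.
\begin{enumerate}
\item If $LAc^2\le2(1-\beta)^2$, the method is stable on every problem satisfying Assumptions \ref{as:L}--\ref{as:loc} with these constants.
\item If $LAc^2>2(1-\beta)^2$, it is divergent on a problem in $\Real^3$ that satisfies Assumptions \ref{as:L}--\ref{as:exc} with these constants and $B=C=1$. The objective is $C^\infty$ and has exactly one critical point.
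\end{enumerate}
\end{theorem}

In the stable cases, if $f$ is also $C^d$, then almost surely $\nabla f(x_n)\to0$ and $f(x_n)$ converges (Lemma \ref{lem:trap}).

\begin{corollary}\label{cor:erm}
Consider averages of finitely many nonnegative $L$-smooth functions, sampled uniformly, such that the average satisfies Assumption \ref{as:flat}. The method is stable on all of them if $p>1/2$, or if $p=1/2$ and $c\le(1-\beta)/L$. It is divergent on one of them if $p<1/2$, or if $p=1/2$ and $c\ge c_1(1-\beta)/L$, where $c_1$ is an absolute constant.
\end{corollary}

\subsection{Outline of the proof}

\begin{enumerate}
\item Section \ref{sec:prelim} reduces stability to $\liminf_n\E D_n=0$ and proves Theorem \ref{thm:exp}(1).
\item Section \ref{sec:lyap} proves Theorem \ref{thm:const}(1) with a Lyapunov function that averages quadratic models of $f$ along the past trajectory.
\item Section \ref{sec:embed} embeds a planar landscape in an objective on $\Real^3$ with one critical point. The extra coordinate also acts as a clock, from which the oracle can infer the step size.
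\item Sections \ref{sec:erm} and \ref{sec:crit} construct two planar ratchets and prove the divergence statements.
\end{enumerate}

\subsection{Preliminary stability results}\label{sec:prelim}

\begin{lemma}\label{lem:trap}
Suppose that Assumptions \ref{as:L}--\ref{as:loc} hold and $\liminf_n\E D_n=0$. Then $\{x_n\}$ is almost surely bounded. If $f$ is $C^d$, then almost surely $\nabla f(x_n)\to0$ and $f(x_n)$ converges.
\end{lemma}

\begin{proof}
Choose $\eps,r>0$ with $\norm{\nabla f(x)}\ge\eps$ for $\norm x\ge r$, and let $\Phi_t$ be the flow of $\dot x=-\nabla f(x)$. Outside this ball, a flow line loses at least $\eps^2$ in value per unit time and $\eps$ per unit length. It must therefore reach the ball, and $f(x)\ge f^*+\eps(\norm x-r)$. Thus $f$ is coercive.

Let $H=\max_{\norm x\le r+1}f(x)$, let $\mathcal K$ be the closed $1$-neighborhood of $\{f\le H+2\}$, and let $M$ bound the oracle on $\mathcal K$. Let $m(n)$ be the first index with $t_{m(n)}\ge t_n+1$. Since $\sum_{n\le i<m(n)}\gamma_i^2=O(n^{-p})$, the maximal Azuma inequality and the Borel--Cantelli lemma give, almost surely,
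\begin{equation}\label{eq:azuma}
\max_{n\le k\le m(n)}\Big\Vert\sum_{i=n}^{k-1}\gamma_i(g_i-G_i)\mathbf 1_{\{x_i\in\mathcal K\}}\Big\Vert\to0 .
\end{equation}
By Fatou's lemma, also $\liminf D_n=0$ almost surely. Fix a path with both properties.

Call $n$ \emph{good} if $f(z_n)\le H+1$ and $\norm{e_n}\le1$. There are arbitrarily large good indices, since $\liminf D_n=0$. Take a large one, and suppose that $f(z_i)\le H+2$ and $\norm{e_i}\le1$ for $n\le i<k$, where $k\le m(n)$. Then $x_i\in\mathcal K$ and $\norm{e_{i+1}}\le\beta\norm{e_i}+M\gamma_n$ for these $i$. Hence $\norm{e_k}\le1$ and $\sum_{n\le i<k}\gamma_i\norm{e_i}=O(\gamma_n)$. By \eqref{eq:azuma} and the discrete Gronwall inequality,
\begin{equation}\label{eq:track}
z_k=\Phi_{t_k-t_n}(z_n)+o(1)
\end{equation}
as $n\to\infty$, uniformly in $k$. So $f(z_k)\le H+2$, and the induction continues up to $m(n)$.

After time one, the flow line from $z_n$ has value at most $\max\{H,H+1-\eps^2\}$. Thus $m(n)$ is good as well. Repeating the argument shows that $x_k\in\mathcal K$ for all large $k$, and consequently $e_k\to0$.

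The estimate \eqref{eq:track} now holds for all large $n$, so the interpolation of $\{z_n\}$ is a bounded asymptotic pseudotrajectory of $\Phi$. If the critical values of $f$ have empty interior, the limit set of such a curve consists of critical points and $f$ is constant on it \citep[Theorem 5.7 and Proposition 6.4]{benaim}. For $f\in C^d$, Sard's theorem gives this hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(1)]
Let $V_n=1+f(z_n)-f^*+\norm{e_n}^2$, following \citet{liu22}. Convexity of the squared norm gives
\begin{equation}\label{eq:e}
\E_n\norm{e_{n+1}}^2\le\beta\norm{e_n}^2+\gamma_n^2S_n/(1-\beta).
\end{equation}
We have $\inner{\nabla f(z_n),G_n}\ge\frac12\norm{G_n}^2-\frac{L^2}2\norm{e_n}^2$, and \eqref{eq:L} gives $f(x_n)-f^*\le KV_n$. Combining these with \eqref{eq:L}, Assumption \ref{as:abc}, and Jensen's inequality, we obtain for all $n$ beyond some $n_0$
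\[
\E V_{n+1}+\tfrac14\gamma_n\E D_n\le\E V_n+K\gamma_n^2(\E V_n)^\nu .
\]
If $p>1/2$, then $\E V_n$ is bounded and $\sum\gamma_n\E D_n<\infty$.

Otherwise $\nu<1$. Put $s_N=1+\sum_{n<N}\gamma_n^2$ and $M_N=\max_{n_0\le n\le N}\E V_n$. Summing gives $M_N\le Ks_NM_N^\nu$, and then
\[
\sum_{n<N}\gamma_n\E D_n\le Ks_N^{1/(1-\nu)}=o(t_N).
\]
The last step is clear for $p=1/2$. For $p<1/2$ it is the inequality $(1-2p)/(1-\nu)<1-p$, which is equivalent to $p>\nu/(1+\nu)$. In all cases Lemma \ref{lem:trap} applies.
\end{proof}

\subsection{Lyapunov analysis at the critical exponent}\label{sec:lyap}

Dividing $f$ and its oracle by $L$ and multiplying $c$ by $L$ changes neither the iterates nor $LAc^2$. We therefore take $L=1$ in proving Theorem \ref{thm:const}, and set
\[
\kappa=A\bar c^{\,2}/4 .
\]
The threshold is $\kappa=1/2$. In this section we also add a constant to $f$ so that $f^*=C/A$. Then $f\ge0$ and $S_n\le Af(x_n)+B\norm{G_n}^2$.

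For $w\in\Real^d$, define
\[
Q_w(x)=f(w)-\tfrac12\norm{\nabla f(w)}^2+\tfrac14\norm{x-w+\nabla f(w)}^2 .
\]
Inequality \eqref{eq:Q} below is a rearrangement of the interpolation inequality for smooth functions of \citet{taylor}.

\begin{lemma}\label{lem:Q}
Every convex combination $Q$ of functions $Q_w$ satisfies $\nabla^2Q=I/2$, $\norm{\nabla Q}^2\le Q$, and
\begin{equation}\label{eq:Q}
f(x)+\tfrac14\norm{\nabla f(x)}^2\le Q(x)+\inner{\nabla Q(x),\nabla f(x)}\quad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=f(w)-\frac12\norm{\nabla f(w)}^2\ge0$, $q=\nabla Q_w(x)$, and $G=\nabla f(x)$, so that $Q_w(x)=m+\norm q^2$. Applying \eqref{eq:L} at $x$ and at $w$ gives
\[
f(x)+\inner{G,h}-\tfrac12\norm h^2\le f(x+h)\le m+\tfrac12\norm{h+2q}^2 .
\]
The choice $h=G/2-q$ yields \eqref{eq:Q} for $Q_w$, and \eqref{eq:Q} passes to convex combinations. Finally, a nonnegative quadratic with Hessian $I/2$ satisfies $\norm{\nabla Q}^2\le Q$.
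\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(1)]
Define $Q^0=Q_{x_1}$ and
\[
Q^n=\frac{Q^{n-1}+\gamma_nQ_{x_n}}{1+\gamma_n},\qquad U_n=Q^{n-1}(z_n),\qquad q_n=\nabla Q^{n-1}(z_n).
\]
We drop the subscript $n$ and write $r=\nabla Q^n(z)$. By \eqref{eq:ze} and the identity $Q^n=Q^{n-1}+\gamma(Q_x-Q^n)$,
\[
\E_nU_{n+1}=U+\gamma\big(Q_x(z)-Q^n(z)\big)-\gamma\inner{r,G}+\tfrac14\gamma^2S .
\]
Here $Q_x(z)=f(x)-\frac14\norm G^2+\frac12\inner{G,e}+\frac14\norm e^2$. Apply \eqref{eq:Q} to $Q^n$ at $x=z-e$, using $Q^n(x)=Q^n(z)-\inner{r,e}+\frac14\norm e^2$ and $\nabla Q^n(x)=r-e/2$. This gives
\begin{equation}\label{eq:U}
\E_nU_{n+1}\le U-\tfrac12\gamma\norm G^2-\gamma\inner{r,e}+\tfrac12\gamma\norm e^2+\tfrac14\gamma^2S .
\end{equation}
A direct bound on $\gamma\inner{r,e}$ would affect the constant, so we cancel this term instead. We collect errors in
\[
\cE=\gamma^2(\norm q+\norm G+\norm e)(\norm G+\norm e)+\gamma^3U .
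\]
Applying \eqref{eq:Q} to $Q^{n-1}$ at $x$ gives $\gamma^2f(x)\le\gamma^2U+\cE$. Hence $\gamma^2S\le A\gamma^2U+O(\cE)$ and $\gamma^3S=O(\cE)$. Moreover,
\[
r=\frac{q+\gamma(G+e)/2}{1+\gamma},\qquad q_{n+1}=r-\tfrac12\gamma g,\qquad\gamma_{n+1}=\gamma+O(\gamma^3).
\]
With \eqref{eq:ze}, \eqref{eq:e}, and \eqref{eq:U}, these yield
\begin{align*}
\E_nU_{n+1}&\le(1+\tfrac14A\gamma^2)U-\tfrac12\gamma\norm G^2-\gamma\inner{q,e}+\tfrac12\gamma\norm e^2+O(\cE),\\
\gamma_{n+1}\E_n\inner{q_{n+1},e_{n+1}}&=\beta\gamma\inner{q,e}+O(\cE),\\
\gamma_{n+1}\E_n\norm{e_{n+1}}^2&\le\beta\gamma\norm e^2+O(\cE),
\end{align*}
with deterministic implied constants. Therefore
\[
W_n=U_n+\frac{\gamma_n}{1-\beta}\big(\norm{e_n}^2-\inner{q_n,e_n}\big)
\]
satisfies $\E_nW_{n+1}\le W+\frac14A\gamma^2U-\frac12\gamma D+O(\cE)$.

Since $\norm q^2\le U$, Young's inequality bounds the last term by $\frac14\gamma D+K\gamma^3U$ for large $n$. It also gives $W\ge(1-K\gamma)U\ge0$ for large $n$. Thus, for $n$ beyond some $n_0$,
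\[
\E W_{n+1}\le(1+\tfrac14A\gamma_n^2+K\gamma_n^3)\E W_n-\tfrac14\gamma_n\E D_n .
\]
The product of the factors in parentheses up to index $n$ is $O(n^\kappa)$. Dividing by it and summing, we obtain $\sum_nn^{-1/2-\kappa}\E D_n<\infty$. If $\kappa\le1/2$, this forces $\liminf\E D_n=0$, and Lemma \ref{lem:trap} applies.
\end{proof}

\subsection{Objectives with a single critical point}\label{sec:embed}

Fix a smooth convex $H:\Real\to(0,\infty)$ that equals $1-\omega$ for $\omega\le1/2$, is affine and increasing for $\omega\ge1$, and has a unique critical point $\omega_*$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.

\begin{lemma}\label{lem:embed}
Let $R>0$ and $P\ge0$ be smooth on $\Real^2$. Suppose that $R$ is asymptotically non-flat and that $0$ is its only critical point. For $\eps\in(0,1]$ and $(v,y)\in\Real^2\times\Real$, set
\[
f(v,y)=R(v)H(\omega)+\chi(\omega)P(v),\qquad\omega=\eps y/R(v).
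\]
\begin{enumerate}
\item $f$ is asymptotically non-flat and has exactly one critical point.
\item $f=R+P-\eps y$ where $\eps y\le R/4$. Also $f^*\le R(0)$, and $f\ge c_H(R+\eps|y|)$ for an absolute constant $c_H>0$.
\item Suppose that, for some $\eta\in(0,1]$,
\[
R\ge\eta^{-2},\quad\norm{\nabla R}^2\le K\eta^2R,\quad\norm{\nabla^2R}\le K\eta^2,\quad P+\norm{\nabla P}^2\le KR .
\]
Then $\norm{\nabla^2f}\le\sup\norm{\nabla^2P}+K'\eta$, where $K'$ depends only on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\omega\le1/2$ we have $\partial_yf=\eps(-1+\chi'P/R)\le-\eps$. For $\omega\ge1/2$ we have $\partial_yf=\eps H'$ and $\nabla_vf=(H-\omega H')\nabla R$. If $\nabla f\to0$ along a sequence, then $\omega\to\omega_*$, so $\nabla R\to0$ and $v\to0$. The sequence thus converges to the critical point $(0,\omega_*R(0)/\eps)$. This proves (1).

Part (2) follows from the definition, with $c_H=\inf_\omega H(\omega)/(1+|\omega|)$.

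For (3), outside $\{1/4\le\omega\le1\}$ the factor $\chi$ is locally constant and $RH(\omega)$ is linear in $(R,y)$, so the bound is clear. Inside this set, $\nabla\omega=O(\eta R^{-1/2})$ and $\nabla^2\omega=O(\eta^2/R)$. The product rule gives $\nabla^2(RH)=O(\eta^2)$ and $\nabla^2(\chi P)=\chi\nabla^2P+O(\eta)$.
\end{proof}

\subsection{Divergence analysis for finite sums}\label{sec:erm}

We use planar coordinates $v=(s,w)$. Let $I=[\frac18,\frac38]+\mathbb Z$, and let $P_0\ge0$ be smooth and $1$-periodic with $P_0'=-2$ outside $I$. Let $\sigma:\Real\to[0,1]$ be smooth, with $\sigma=1$ on $[1,\infty)$ and $\sigma(-w)=1-\sigma(w)$. Define
\[
P(s,w)=(1-\sigma(w))P_0(s)+\sigma(w)P_0(s+\tfrac12),\qquad F(s,w)=s+\tfrac12w^2+P(s,w).
\]
Then $F(s+1,w)=F(s,w)+1$, and yet
\begin{equation}\label{eq:gate}
-\partial_sF=1\quad\text{if }s\notin I\cup(I+\tfrac12),\quad\text{or if }s\notin I+\tfrac12\text{ and }w\ge1 .
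\end{equation}
So $s$ slides forward until it meets a barrier, and a fluctuation of $w$ removes the barrier. The next lemma quantifies this for the operator
\[
\cL\Theta=-\inner{\nabla F,\nabla\Theta}+\tfrac12\partial_w^2\Theta .
\]

\begin{lemma}\label{lem:corr}
There are $M\ge1$ and a smooth $\Theta$ such that $\cL\Theta\ge1$, the function $\Theta-Ms$ is $1$-periodic in $s$, and $\partial_w\Theta=-\operatorname{sign}w$ for $|w|\ge4$. In particular, $\Theta-Ms$ is bounded above, and all derivatives of $\Theta$ of positive order are bounded.
\end{lemma}

\begin{proof}
Let $K_0$ bound $|\partial_wF|$ on $\{|w|\le2\}$. Choose a smooth $\psi_0(w)$ with $\psi_0'=1$ on $(-\infty,-2]$, $\psi_0''\ge0$ on $[-2,-1]$, $\psi_0''\ge2(K_0+1)\psi_0'$ on $[-1,2]$, and $\psi_0'=-1$ on $[3,\infty)$. Since $\partial_wF=w$ for $|w|\ge1$, we have $\cL\psi_0\ge1$ for $w\notin[2,3]$.

Let $\psi_1(w)=\exp(-1/((w-1)(4-w)))$ on $(1,4)$ and $\psi_1=0$ elsewhere. For $s\in J=[\frac1{16},\frac7{16}]$, \eqref{eq:gate} gives
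\[
\cL(e^{\Lambda s}\psi_1)=e^{\Lambda s}\big(\Lambda\psi_1-w\psi_1'+\tfrac12\psi_1''\big).
\]
Near the ends of $(1,4)$ we have $\psi_1''>8|\psi_1'|$. For large $\Lambda$, the expression is therefore positive for all $w\in(1,4)$. Hence, for large $M_1$, the function $\Theta_+=\psi_0+M_1e^{\Lambda s}\psi_1$ satisfies $\cL\Theta_+\ge1$ on $J\times\Real$. Because $P(s+\frac12,-w)=P(s,w)$, the function $\Theta_-(s,w)=\Theta_+(s-\frac12,-w)$ does the same on $(J+\frac12)\times\Real$.

Glue $\Theta_\pm$ and their integer translates by a periodic partition of unity in $s$, leaving them unchanged on these strips. The result $\Theta_0$ is periodic in $s$ and has $\partial_w\Theta_0=-\operatorname{sign}w$ for $|w|\ge4$. So $\cL\Theta_0\ge-M_2$ everywhere, for some $M_2\ge0$.

Choose $m(s)$ with $m'$ smooth, nonnegative, and $1$-periodic, such that $m'=0$ on $I\cup(I+\frac12)$ and $m'\ge M_2+4$ outside $J+\frac12\mathbb Z$. By \eqref{eq:gate}, $\cL m=m'$. Take $\Theta=\Theta_0+m$ and $M=\int_0^1m'$.
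\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(2) and Corollary \ref{cor:erm}]
The stable cases of the corollary follow from the parts already proved, since \eqref{eq:L} applied to each summand gives Assumption \ref{as:abc} with $\nu=1$ and $A=2L$. Now let $p\le1/2$ and $\mu=p/(1-p)\le1$. The condition $p\le\nu/(1+\nu)$ says that $\mu\le\nu$.

\textbf{The objective.} Let $R(s,w)=R_1(s)+w^2/2$, where $R_1\ge1$ is smooth and convex, equals $|s|$ for $|s|\ge2$, and has its only critical point at $0$. Apply Lemma \ref{lem:embed} with $P$ as above, $\eps=(8M)^{-1/2}$, and $\eta=1$. The resulting $f$ has a bounded Hessian, satisfies $f(x)\ge2\eps_1\norm x$ for an absolute $\eps_1>0$, and
\begin{equation}\label{eq:cone}
f=F(s,w)-\eps y\quad\text{on }\{s>\max(2,4\eps y)\}.
\end{equation}

\textbf{The summands.} Fix a smooth, compactly supported $\varrho$ with $|\varrho'|\le1$ that is the identity on $[-9,9]$. Put
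\[
a(y)=k(y_0^2+y^2)^{\mu/4},\qquad u(x)=a(y)^2\varrho\big(w/a(y)\big),\qquad k^{-2}=\bar c\Big(\frac{\eps\bar c}{1-p}\Big)^\mu .
\]
The value of $k$ is chosen so that $\gamma_na(\eps t_n)^2\to1$. Take $y_0$ so large that $(a')^2+|aa''|\le1$. Then $\norm{\nabla^2u}$ is bounded by an absolute constant. Also $\partial_wu=a\varrho'(w/a)$, and $\partial_yu=O(|aa'|)$ is bounded. The twelve summands are
\[
f_\xi(x)=f(x)+\iota u(x)+\inner{\zeta,x},\qquad\xi=(\iota,\zeta),
\]
where $\iota=\pm1$ and $\zeta$ is $\pm\eps_1$ times a coordinate vector. They average to $f$ and are $L_0$-smooth for an absolute constant $L_0$.

They are bounded below provided that $|u|\le\eps_1|y|+K$. This always holds if $\mu<1$. If $\mu=1$, it holds once $\bar c\ge c_0$, for an absolute constant $c_0$. We assume this for now and add a common constant to make the summands nonnegative.

Assumption \ref{as:abc} holds because $\norm{\nabla u}^2\le K(1+|y|)^\mu$. Assumption \ref{as:loc} is clear. Assumption \ref{as:exc} holds with constant $\eps_1/6$, by Jensen's inequality conditional on $\zeta$.

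\textbf{An auxiliary run.} Start from rest at the origin, and use the same noise with $F(s,w)-\eps y$ in place of $f$. Write $x_n=(s_n,w_n,y_n)$, and use superscripts for the components of $z_n$, $e_n$, and $g_n$. The estimates below hold almost surely, with path-dependent constants.

The component $g_n^y$ is $-\eps$ plus a bounded martingale difference. Hence $e_n^y\to0$ and $y_n/t_n\to\eps$, so that $a_n=a(y_n)$ satisfies
\begin{equation}\label{eq:temp}
\gamma_na_n^2\to1 .
\end{equation}
Next, $g_n^w=z_n^w-e_n^w+r_n$, where $|r_n|\le a_n+K\le\frac43\gamma_n^{-1/2}$ for large $n$. By \eqref{eq:ze}, $N_n=|z_n^w|+\frac12|e_n^w|$ eventually satisfies
\[
N_{n+1}\le(1-\tfrac12\gamma_n)|z_n^w|+\tfrac12(\beta+3\gamma_n)|e_n^w|+\tfrac32\gamma_n|r_n|
\le(1-\tfrac12\gamma_n)N_n+\tfrac12\gamma_n\cdot4\gamma_n^{-1/2}.
\]
Since $\gamma_n^{-1/2}$ increases to infinity, eventually $N_n\le4\gamma_n^{-1/2}$ and $|w_n|\le9a_n$. From then on $\partial_wu(x_n)=a_n$. Moreover $g_n^w=O(\gamma_n^{-1/2})$ and $g_n^s=O(1)$, so $e_n\to0$.

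Regard $\Theta$ as a function on $\Real^3$ and expand it at $z_n$. The third-order remainder is $O(\gamma_n^{3/2})$, and so are the second-order terms involving $s$. Since $\partial_w^2\Theta$ vanishes for $|w|\ge4$, the remaining second-order term is $\frac12\gamma_n^2(\iota_na_n+O(1))^2\partial_w^2\Theta(z_n)$. By \eqref{eq:temp} and $e_n\to0$,
\[
\Theta(z_{n+1})-\Theta(z_n)=\gamma_n\cL\Theta(z_n)-\gamma_n\big(\iota_na_n\partial_w\Theta(z_n)+\inner{\zeta_n,\nabla\Theta(z_n)}\big)+o(\gamma_n).
\]
The middle terms are martingale differences with conditional variances $O(\gamma_n)$. As $\sum\gamma_n/t_{n+1}^2<\infty$, their partial sums are $o(t_n)$. Lemma \ref{lem:corr} now gives
\[
\liminf_n\frac{s_n}{t_n}\ge\frac1M>\frac1{2M}=\lim_n\frac{4\eps y_n}{t_n}.
\]

\textbf{The true run.} It follows that the probability that $s_n+j>\max(2,4\eps y_n)$ for all $n$ tends to one as the integer $j$ tends to infinity. On this event, by periodicity and \eqref{eq:cone}, the run on $f$ from $(j,0,0)$ is the auxiliary run translated by $(j,0,0)$. Its loss is at least $c_H\eps|y_n|$, which tends to infinity at rate $n^{1-p}$.

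Finally, given $c$ and $L$, carry out the construction with $cL/L_0$ in place of $c$ and multiply all summands by $L/L_0$. This gives $L$-smooth summands and the same iterates. The restriction for $p=1/2$ becomes $\bar cL\ge c_1:=c_0L_0$, which can be met in Theorem \ref{thm:exp} by taking $L$ large.
\end{proof}

The vector $\zeta$ serves only to meet Assumption \ref{as:exc}. Without that requirement, the two summands $f\pm u$ suffice.

\subsection{Divergence analysis above the critical constant}\label{sec:crit}

Let $L=1$, $p=1/2$, and $\kappa>1/2$. To reach the exact constant we need a ratchet that wastes almost none of the noise. The iterates will wait in a well of a self-similar planar landscape, until a rare kick sends them into the basin of a higher well.

For $\lambda\in(1,5/4)$ put
\[
\tau=\frac1{4\lambda^5(\lambda^2-1)},\qquad\rho=\frac{A\tau}\lambda .
\]
As $\lambda\downarrow1$ we have $\rho\log\lambda^2\to A/4$. Fix $\lambda$ and $\eta_0\in(0,1)$ such that
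\begin{equation}\label{eq:kappa}
\kappa':=(1-\eta_0)^3\bar c^{\,2}\rho\log\lambda^2>\tfrac12 .
\end{equation}

\textbf{The landscape.} Choose a smooth even $\varphi:\Real\to[0,1]$ with
\[
\varphi(w+1)=1-\varphi(w),\qquad\varphi(0)=0,\qquad\varphi''(0)>0,\qquad|\varphi''|\le4\lambda .
\]
To obtain one, extend $2w^2$ from $[-\frac12,\frac12]$ by the first identity, mollify slightly, and rescale the range to $[0,1]$.

Next choose a smooth $E>0$ on $(0,\infty)$ with $E(\lambda^2r)=\lambda^4E(r)$, with a nondegenerate local minimum $E(1)=1$, and with $E'<0$ on $[1/\lambda,1)$. For any $\eta_1>0$, we can arrange that $E(1/\lambda)<1+\eta_1$ and $1\le E\le\lambda^4(1+\eta_1)$ on $[1,\lambda]$. Put $\tilde E(r)=\lambda^2E(r/\lambda)$. For small $\eta_1$,
\begin{equation}\label{eq:gap}
|\tilde E(r)-E(r)|\le\lambda^3(\lambda^2-1)r^2 .
\end{equation}
This holds first on $[1,\lambda]$, and then everywhere because $(\tilde E-E)(\lambda r)=-\lambda^2(\tilde E-E)(r)$.

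Identify $\Real^2$ with $\mathbb C$. For a large integer $N$, let $h=\tan(\pi/N)$ and
\[
F(re^{i\vartheta})=\frac{\tau\pi^2}{N^2}\Big[E(r)+\varphi(N\vartheta/\pi)\big(\tilde E(r)-E(r)\big)\Big].
\]
With constants independent of $N$, we have $br^2/N^2\le F\le Kr^2/N^2$ for some $b>0$, and $\nabla F=O(r/N)$. In the polar frame, every term of the Hessian is $O(1/N)$ except $r^{-2}\partial_\vartheta^2F$. By \eqref{eq:gap}, that term is at most $4\tau\lambda^4(\lambda^2-1)=1/\lambda$ in absolute value.

Apply Lemma \ref{lem:embed} with $\eps=1$, $\eta=1/N$, and
\[
R=N^2+b|v|^2/N^2,\qquad P=\chi_1(|v|)\big(F-b|v|^2/N^2\big),
\]
where the smooth cutoff $\chi_1$ rises from $0$ to $1$ on $[\frac12,1]$. We get $\norm{\nabla^2f}\le1/\lambda+O(1/N)$. Fix $N$ so large that $f$ is $1$-smooth, $h<1/4$, $|1+ih|<\lambda$, and $AF(1)>\rho h^2$. The last condition can be met because $F(1)/h^2\to\tau$. On $\Omega=\{|v|>1,\ y<R(v)/4\}$,
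\begin{equation}\label{eq:Omega}
f=F(v)-y+N^2,\qquad f-f^*\ge F(v)-y .
\end{equation}

Call the elements of the multiplicative group generated by $\lambda e^{\pm i\pi/N}$ \emph{wells}. For every well $a$,
\[
F(av)=|a|^2F(v),\qquad\nabla F(av)=a\nabla F(v).
\]
Since $\tilde E(1)>E(1)$, the point $1$ is a nondegenerate local minimum of $F$, and hence so is every well. On the rays $\vartheta=\pm\pi/N$, we have $\partial_\vartheta F=0$ and $F$ is a positive multiple of $\tilde E$. The gradient flow of $F$ from $1\pm ih$ therefore runs along its ray to the well $\lambda e^{\pm i\pi/N}$.

From now on $r$ denotes a small radius, and $\Delta_a=\{v:|v-a|\le r|a|\}$ is the disc around the well $a$. The next lemma is deterministic. It concerns the planar recursion
\begin{equation}\label{eq:planar}
z_{n+1}=z_n+d_n,\quad e_{n+1}=\beta e_n+\theta d_n,\quad d_n=J_n-\gamma_n(\nabla F(v_n)+b_n),\quad v_n=z_n-e_n,
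\end{equation}
with kicks $J_n$ and perturbations $b_n$.

\begin{lemma}\label{lem:transit}
For every small $r>0$ there is $T\ge1$ such that the following hold for all small $\delta>0$.
\begin{enumerate}
\item Suppose that $\gamma_m\le\delta$, $\sup|b_n|\le\delta$, $v_m\in\Delta_1$, $|e_m|\le r$, $|J_m\mp ih|\le\delta$, and $J_n=0$ for $n>m$. Let $a=\lambda e^{\pm i\pi/N}$. Then, for $n>m$, we have $|v_n|\ge1/2$, and $v_n$ lies in no disc other than $\Delta_a$. If $v_n\in\Delta_a$, then $|e_n|\le r$. If $t_n-t_m\ge T$, then $v_n\in\Delta_a$.
\item Suppose that $v_1=1$, $e_1=0$, there are no kicks, and $\sup|b_n|$ is small enough. Then $v_n\in\Delta_1$ and $|e_n|\le r$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, take the upper sign. Let $\Sigma_1$ be the segment from $1+i(1-\theta)h$ to $1+ih$, and $\Sigma_2$ the segment from $1+ih$ to $a$. All their points other than $a$ have modulus in $(1,\lambda)$. So there is $\ell\in(0,1/10)$ such that, for $r\le\ell$, the $2\ell$-neighborhood of $\Sigma_1$ meets no disc and that of $\Sigma_2$ meets only $\Delta_a$. We may also assume that $F$ is $\mu_0$-strongly convex within distance $\ell$ of $a$, for some $\mu_0>0$. Let $\Psi(t)$ be the flow line from $1+ih$, and choose $T_0$ with $|\Psi(t)-a|\le\ell/4$ for $t\ge T_0$.

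The following estimates hold inductively as long as $1/2\le|v_n|\le2$, and they show that this condition persists. Their constants do not depend on $r$ or $\delta$. From \eqref{eq:planar},
\begin{equation}\label{eq:mom}
e_n=\big(i\theta h+O(r)\big)\beta^{n-m-1}+O(\delta),\qquad n>m,
\end{equation}
with $0^0=1$. Hence $\sum_{m<k<n}\gamma_k|e_k|=O(\delta(1+t_n-t_m))$. Since $z_{m+1}=1+ih+O(r+\delta)$, Gronwall's inequality gives
\begin{equation}\label{eq:flow}
z_n=\Psi(t_n-t_{m+1})+O(r+\delta)
\end{equation}
up to the first index $m'$ with $t_{m'}-t_{m+1}\ge T_0$. For small $r$ and $\delta$, we have $|z_{m'}-a|\le\ell/2$. Strong convexity then gives
\[
|z_{n+1}-a|\le(1-\mu_0\gamma_n)|z_n-a|+O\big(\gamma_n(|e_n|+\delta)\big),
\]
and so, by \eqref{eq:mom},
\begin{equation}\label{eq:contract}
|z_n-a|\le\tfrac12\ell e^{-\mu_0(t_n-t_{m'})}+O(\delta),\qquad n\ge m'.
\end{equation}
Thus $z_n$ stays within $\ell$ of $\Sigma_2$ for all $n>m$.

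Now fix a small $r$. By \eqref{eq:mom} and \eqref{eq:contract}, there are $j$ and $T\ge1$ such that, for small $\delta$, we have $|e_n|\le r/2$ when $n>m+j$ and $|z_n-a|\le r/2$ when $t_n-t_m\ge T$. This proves the claims for $n>m+j$.

For $m<n\le m+j$, we have $t_n-t_m\le j\delta<T$. By \eqref{eq:mom} and \eqref{eq:flow}, $v_n$ is within $O(r+j\delta)$ of $\Sigma_1$, so it lies in no disc. This proves (1).

For (2), choose $m$ with $\gamma_m\le\delta$. The unperturbed run is constant, so $|z_n-1|+|e_n|\le\delta$ for $n\le m$ if $\sup|b_n|$ is small enough. Afterwards, the same contraction argument at the well $1$ gives $|z_n-1|+|e_n|=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(2)]
Fix $r$, $T$, and $\delta$ as in Lemma \ref{lem:transit}. Take $r$ so small that the discs are disjoint and $F\ge F(1)$ on $\Delta_1$. Take $\delta<1$ so small that $\rho\delta(T+1)\le\eta_0$ and $(1+\delta)^{-2}\ge1-\eta_0$. Choose $0<b'\le b/(64N^2)$ with $A(F(1)-b')\ge\rho h^2$.

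\textbf{The oracle.} Let $\Gamma(y)=2\bar c^{\,2}/y$, so that $\Gamma(t_n)/\gamma_n\to1$. Call $(v,y)$ \emph{active} if, for some well $a$ with $|a|>4$,
\[
v\in\Delta_a\quad\text{and}\quad y_0\le y\le b'|a|^2 .
\]
The oracle returns $\nabla f(x)+\zeta$, where $\zeta$ is $\pm\eps_1$ times a coordinate vector, chosen uniformly. At active points it independently adds a kick $(\pm iha/\Gamma(y),0)$, each sign having probability $\rho\Gamma(y)^2/2$. We choose $\eps_1\le\delta$ and $y_0$ below, with $\rho\Gamma(y_0)^2\le1$.

Active points lie in $\Omega$. By \eqref{eq:Omega}, the second moment of the kick is
\[
\rho h^2|a|^2\le A(F(1)-b')|a|^2\le A(f-f^*).
\]
So Assumption \ref{as:abc} holds with $B=C=1$. Assumptions \ref{as:loc} and \ref{as:exc} hold as before.

\textbf{The clock.} Start from rest at $(a_0,0)$, where $a_0$ is a well of large modulus. If $x_1,\dots,x_{n-1}\in\Omega$, then $|y_n-t_n|\le\eps_1t_n+2\gamma_1/(1-\beta)$. Choose $\eps_1$ small and then $y_0$ large, so that under this bound
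\[
y_n\ge y_0\quad\Longrightarrow\quad\gamma_n\le\delta\ \text{ and }\ |\gamma_n/\Gamma(y_n)-1|\le\delta .
\]
The same bound gives $y_n\le K_1\sqrt n$, and $y_n\ge y_0$ for $n\ge n_1$, where $K_1$ and $n_1$ do not depend on $a_0$.

\textbf{Counting kicks.} Let $k_n$ be the number of kicks before step $n$, and $\pi_n$ the conditional probability of a kick at step $n$. The process $\exp(-\eta_0k_n+(1-e^{-\eta_0})\sum_{j<n}\pi_j)$ is a nonnegative supermartingale. By Ville's inequality, for any $M>0$, with probability at least $1-e^{-\eta_0M}$,
\begin{equation}\label{eq:ville}
k_n\ge(1-\eta_0)\sum_{j<n}\pi_j-M\quad\text{for all }n .
\end{equation}
On this event we prove by induction that
\begin{equation}\label{eq:ind}
|v_n|\ge\tfrac14|a_0|\lambda^{k_n},\qquad y_n\le b'|a_0|^2\lambda^{2k_n}.
\end{equation}
These inequalities imply $x_n\in\Omega$.

Suppose they hold before step $n$. Up to step $n$, the planar components of the run, divided by the current well, then obey \eqref{eq:planar}. Lemma \ref{lem:transit}(2) applies until the first kick, because $|a_0|$ is large. Part (1) applies from each kick to the next. It shows that a kick can occur only in the disc of the current well, with small momentum, and that it multiplies the modulus of the current well by $\lambda$. This gives the first inequality in \eqref{eq:ind}.

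The lemma also shows that $x_j$ is active for $n_1\le j<n$, except possibly when $0<t_j-t_m<T$ for some kick time $m$. The exceptional steps after one kick contribute at most $\delta(T+1)$ to $\sum\gamma_j^2$. At active steps, $\pi_j\ge(1-\eta_0)\rho\gamma_j^2$. Hence
\[
\sum_{j<n}\pi_j\ge(1-\eta_0)\rho\bar c^{\,2}\log n-\eta_0k_n-K .
\]
With \eqref{eq:ville} and \eqref{eq:kappa}, this gives $\lambda^{2k_n}\ge n^{\kappa'}/K_2$, where $K_2$ depends on $M$ but not on $a_0$. Since $\kappa'>1/2$, the second inequality in \eqref{eq:ind} follows if $b'|a_0|^2\ge K_1K_2$. This completes the induction.

On the event \eqref{eq:ville} we therefore have $f(x_n)\ge c_HR(v_n)\ge n^{\kappa'}/K\to\infty$. As $M$ is arbitrary, the method is divergent.
\end{proof}

\section{Conclusions}

The restriction $p>1/2$ in the analysis of \citet{liu23} is a real cost of allowing unbounded noise. With slower schedules, SGD, SHB, and SNAG can diverge on smooth finite sums that have no saddle points and no spurious minima. The critical exponent $\nu/(1+\nu)$ connects their setting to that of \citet{mert}. Under the ABC condition, the schedule $c/\sqrt n$ is safe exactly when $LAc^2\le2(1-\beta)^2$. The example that attains this constant uses rare large kicks and is not a finite sum. For finite sums of $L$-smooth functions, we have placed the critical value of $cL/(1-\beta)$ between $1$ and an absolute constant, and we leave its exact value open.

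\end{document}
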